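# HOW FAR HORIZON CONDITIONS CAN BE RELAXED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separable metrics on the closed subsets of $\mathbb R^d$ whose convergence is preserved by similarities. For images under inner semicontinuous semialgebraic mappings, none of them improves on paracosmic convergence at even one set. For sums and products, improvement is possible at any countable family of sets, but no single metric achieves all the improvements. Without invariance, we find the sharp bound on the dimension of the set of surjective linear mappings that can be improved at a non-null set of positions of a given set.

**Keywords:** set convergence, paracosmic convergence, horizon cone, semialgebraic mapping, Hausdorff dimension.

---

Linear images, sums and convex hulls of convergent sequences of sets may fail to converge, because points that escape to infinity can leave a trace at finite distance. Rockafellar and Wets [**11**] control such points through their directions. The resulting notion, paracosmic convergence (called total convergence in [**12**]), is preserved by these operations under conditions on the horizon cone $C^\infty$ of the limit. For a linear mapping $L$, the condition is $\ker L\cap C^\infty=\{0\}$.

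A direction says little about an escaping sequence. One could also record asymptotes, rates of growth or volumes, in the hope that a stronger convergence would need weaker conditions. We are going to determine what can be gained in this way. Two requirements are placed on the competing convergence. It should come from a separable metric, which is automatic for a metric that treats bounded sequences and nondecreasing sequences in the usual way. It should also be preserved by translations, orthogonal transformations and changes of scale.

For inner semicontinuous semialgebraic mappings, nothing can be gained. Every spurious limit point of the images that paracosmic convergence allows is allowed by every competitor, whatever the closed limit set (3.1). In particular, if $L$ is surjective and the horizon condition fails, some convergent sequence has images whose outer limit is the whole space. For sums and products there is a real gain, and we identify it exactly (3.5). It can be realized at countably many sets at once, but not at uncountably many of the progressions $\{1,a,a^2,\dots\}$ (3.6). If invariance is dropped, the horizon condition for surjective linear mappings with $k$-dimensional kernel remains necessary in almost every position of the set, outside a null set of mappings of codimension at least $k-1$. This bound is attained (4.2, 4.3).

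Work subsequent to [**11**], such as [**5**], [**8**], [**9**] and [**12**], studies continuity for particular notions of convergence. The closest negative result we know is that of Dudík, Schapire and Telgarsky [**3**]. Their astral space, the least compactification to which all linear functions extend, is not metrizable when $d\ge2$. This rules out one way of removing all horizon conditions at once. The bounds below apply to each set individually, and to metrics that need not come from a compactification. Boshernitzan [**1**] studies exceptional directions for a related question, the dichotomy between discrete and dense projections of a fixed discrete set.

We begin by setting up the comparison between convergences. Next we construct refinements of the cosmic metric and prove a separation theorem. We then turn to images and operations, and finally to metrics that are not invariant.

## 1. SEPARABLE CONVERGENCES

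We write $\mathcal C(X)$ for the nonempty closed subsets of $X$, and $C^\nu\to C$ for ordinary (Painlevé–Kuratowski) convergence. The horizon cone $C^\infty$ consists of the limits of sequences $\lambda^\nu x^\nu$ with $x^\nu\in C$ and $\lambda^\nu\downarrow0$. The cosmic space $\operatorname{csm}\mathbb R^d$ is the compactification of $\mathbb R^d$ by the directions $\operatorname{dir}u$, $u\neq0$. The closure of $C$ in it is $\operatorname{csm}C=\operatorname{cl}C\cup\operatorname{dir}C^\infty$.

*Paracosmic convergence*, $C^\nu\xrightarrow{p}C$, means that $C^\nu\to C$ and that all cosmic cluster points of sequences $x^\nu\in C^\nu$ lie in $\operatorname{csm}C$. On $\mathcal C(\mathbb R^d)$ it is given by a metric $\rho^c$, which is separable because it is inherited from a compact space [**11**, 3.6, 4.2].

**1.1. Theorem** (Rockafellar and Wets [**11**, 4.3, 5.1, 5.8, 5.10]).

(a) *Ordinary convergence to a nonempty set implies paracosmic convergence in five standard cases: for convex sets, for cones, for ultimately bounded sequences, for nondecreasing sequences, and under Pompeiu–Hausdorff convergence.*

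(b) *If $C^\nu\xrightarrow{p}C$ and $H=L+a$ is affine with $\ker L\cap C^\infty=\{0\}$, then $H(C)$ is closed and $H(C^\nu)\xrightarrow{p}H(C)$.*

(c) *If $C^\nu\xrightarrow{p}C$, $D^\nu\xrightarrow{p}D$ and $(C\times D)^\infty=C^\infty\times D^\infty$, then $C^\nu\times D^\nu\xrightarrow{p}C\times D$. If also $C^\infty\cap-D^\infty=\{0\}$, then $C^\nu+D^\nu\xrightarrow{p}C+D$.*

**1.2. Definition.** *A set metric is any metric $\rho$ on $\mathcal C(\mathbb R^d)$. It is invariant if $C^\nu\xrightarrow{\rho}C$ implies $gC^\nu\xrightarrow{\rho}gC$ for every similarity $gx=\lambda Wx+a$, where $\lambda>0$ and $W$ is orthogonal.*

Similarities need not be isometries of $\rho$, and no relation to ordinary convergence is presupposed. The metric $\rho^c$ is invariant by 1.1(b).

**1.3. Proposition.** *A set metric $\rho$ is separable if ordinary convergence implies $\rho$-convergence for bounded sequences and for nondecreasing sequences.*

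**Proof.** Every closed set is the limit of a nondecreasing sequence of compact sets. Every compact set is the limit of a bounded sequence of finite subsets of $\mathbb Q^d$. These finite sets are therefore $\rho$-dense. □

For $S:\mathbb R^d\rightrightarrows\mathbb R^n$, put $S^{-1}(O)=\{x\mid S(x)\cap O\ne\emptyset\}$. The mapping is inner semicontinuous (isc) when this set is open for every open $O$. It is semialgebraic when its graph is.

**1.4. Definition.** *For a set metric $\rho$, a mapping $S$ and a set $C\in\mathcal C(\mathbb R^d)$, let*
$$\Lambda_\rho(S,C):=\{\,y\in\operatorname{csm}\mathbb R^n\mid \exists\, C^\nu\xrightarrow{\rho}C,\ y^\nu\in S(C^\nu),\text{ with }y^\nu\to y\,\}.$$
*We say that $S$ breaks down at $C$ if $\limsup_\nu S(C^\nu)=\mathbb R^n$ for some sequence $C^\nu\xrightarrow{\rho}C$. We say that $C$ $\rho$-avoids a set $T$ if all the sets in some $\rho$-neighborhood of $C$ are disjoint from $T$.*

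Always $\Lambda_\rho(S,C)\supset\operatorname{csm}S(C)$, and any further points are spurious limits. Suppose $S$ is isc and $\rho$-convergence implies ordinary convergence, so that $\liminf_\nu S(C^\nu)\supset S(C)$. Then $S(C^\nu)\to\operatorname{cl}S(C)$ holds for all $C^\nu\xrightarrow{\rho}C$ exactly when there is no spurious limit in $\mathbb R^n$. It holds paracosmically exactly when there is no spurious limit at all. The smaller $\Lambda_\rho$ is, the better $\rho$ serves its purpose.

**1.5. Lemma.** *One has $y\notin\Lambda_\rho(S,C)$ if and only if $C$ $\rho$-avoids $S^{-1}(O)$ for some open neighborhood $O$ of $y$ in $\operatorname{csm}\mathbb R^n$. Moreover, $S$ breaks down at $C$ if and only if $\Lambda_\rho(S,C)\supset\mathbb R^n$.*

**Proof.** The first assertion holds because $C$ and $y$ have countable neighborhood bases. Breakdown clearly implies the inclusion. Conversely, let $y^\nu$ run through every point of $\mathbb Q^n$ infinitely often, and choose $C^\nu$ with $\rho(C^\nu,C)<1/\nu$ and $\operatorname{dist}(y^\nu,S(C^\nu))<1/\nu$. □

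## 2. REFINEMENTS OF THE COSMIC METRIC

For a countable family $\Psi=\{\psi_i\}$ of bounded, uniformly continuous functions on $\mathbb R^d$, define
$$\rho_\Psi(C,D):=\rho^c(C,D)+\sum_i2^{-i}\min\Big\{1,\big|\sup_C\psi_i-\sup_D\psi_i\big|\Big\}.$$
This metric is separable, since it embeds $\mathcal C(\mathbb R^d)$ in a countable product of separable metric spaces. Ordinary convergence already gives $\liminf_\nu\sup_{C^\nu}\psi\ge\sup_C\psi$. Hence $\rho_\Psi$-convergence amounts to paracosmic convergence together with
$$\limsup_\nu\ \sup_{C^\nu}\psi\le\sup_C\psi\quad\text{for all }\psi\in\Psi.\tag{2–1}$$
It is preserved by finite unions, and it holds in the last three standard cases of 1.1(a).

The functions of greatest use to us are
$$\varphi_A(x):=\frac{\operatorname{dist}(x,A)}{1+|x|},\qquad A\in\mathcal C(\mathbb R^d).$$
They are bounded, and
$$\varphi_A(x)-\varphi_A(y)=\frac{\operatorname{dist}(x,A)-\operatorname{dist}(y,A)+\varphi_A(y)(|y|-|x|)}{1+|x|}.$$
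For an affine bijection $g$, the quantities $1+|gx|$ and $1+|x|$ are comparable. So each function $\psi=\varphi_A\circ g$ satisfies, for some constant $\kappa$,
$$|\psi(x)-\psi(y)|\le\kappa\,\frac{|x-y|}{1+|x|}.\tag{2–2}$$
Bounded functions with this property generate the sublinear Higson compactification of Dranishnikov and Smith [**2**]. Distances measured relative to $|x|$ also underlie Penot's asymptotic analysis [**8**].

As in [**5**], a set $C$ is called *asymptotable* if $\operatorname{dist}(tu,C)/t\to0$ as $t\to\infty$, for every $u\in C^\infty$. The lower limit of this quotient is always zero. Convex sets and cones are asymptotable. So are semialgebraic sets, for which the quotient is a semialgebraic function of $t$ and hence eventually monotone.

**2.1. Lemma.** *Suppose $C\in\mathcal C(\mathbb R^d)$ and $\inf_T\varphi_C>0$. If either $C$ or $T$ is asymptotable, then $C$ $\rho^c$-avoids $T$.*

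**Proof.** Otherwise there are $C^\nu\xrightarrow{p}C$ and $x^\nu\in C^\nu\cap T$. An ordinary cluster point of $x^\nu$ would lie in $C$, where the continuous function $\varphi_C$ vanishes. Hence $x^\nu$ clusters at a direction, and there is a unit vector $u\in C^\infty\cap T^\infty$.

Both $\operatorname{dist}(tu,C)/t$ and $\operatorname{dist}(tu,T)/t$ have lower limit zero, and one of them has limit zero. Thus both tend to zero along some $t_j\to\infty$. This yields points $z_j=t_ju+o(t_j)$ of $T$ with $\varphi_C(z_j)\to0$, a contradiction. □

For a countable family $\mathcal A\subset\mathcal C(\mathbb R^d)$, let $\rho_{\mathcal A}$ be the metric $\rho_\Psi$ formed from the functions $\varphi_A\circ g$, where $A\in\mathcal A$ and $g$ is an affine bijection with rational coefficients.

**2.2. Proposition.** *The metric $\rho_{\mathcal A}$ is separable, and its convergence has the following properties.*

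(a) *It is preserved by all affine bijections.*

(b) *It follows from ordinary convergence in all five standard cases.*

(c) *If $C^\nu\xrightarrow{\rho_{\mathcal A}}C$ and $C\subset A\in\mathcal A$, then $\sup_{C^\nu}\varphi_A\to0$.*

**Proof.** If rational affine bijections $g_j$ tend to an affine bijection $g$, then $\varphi_A\circ g_j\to\varphi_A\circ g$ uniformly, by (2–2) for $\varphi_A$. So (2–1) extends to every $\varphi_A\circ g$. With 1.1(b), this proves (a).

In (b), only convex sets and cones remain. There the convergence is paracosmic and the limit $C$ is asymptotable. Lemma 2.1 with $T=\{\varphi_C\ge\varepsilon\}$ shows that $\sup_{C^\nu}\varphi_C\to0$. By (2–2),
$$\sup_{C^\nu}\psi\le\sup_C\psi+\kappa\sup_{C^\nu}\varphi_C,$$
which gives (2–1). Finally, (c) is (2–1) for $\psi=\varphi_A$. □

We now show that these metrics capture everything an invariant separable metric can detect about avoidance. The first step is a category argument in the manner of Pettis [**10**]. It requires no regularity of the mapping $g\mapsto gC$.

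**2.3. Lemma.** *Let a Polish group $\Gamma$ act continuously on a metric space $X$. Let $\rho$ be a separable metric on $\mathcal C(X)$ whose convergence is preserved by every $g\in\Gamma$. Then there is a countable family $\mathcal A\subset\mathcal C(X)$ such that, whenever $C$ $\rho$-avoids an open set $T$, some $A\in\mathcal A$ satisfies*
$$C\subset A,\qquad hA\cap T=\emptyset\ \text{ for all $h$ near the identity}.\tag{2–3}$$

**Proof.** Take countable bases $\{U_i\}$ for $\rho$ and $\{V_j\}$ for $\Gamma$, consisting of nonempty open sets. Let $\mathcal F_{ij}$ be the family of sets $D$ for which the closure of $\{g\mid gD\in U_i\}$ includes $V_j$. Let $A_{ij}$ be the closure of the union of the sets in $\mathcal F_{ij}$. The nonempty sets $A_{ij}$ will form $\mathcal A$.

Suppose $C$ avoids the open set $T$. Each $g$ acts as a $\rho$-homeomorphism, so $gC$ avoids $gT$. Hence $\Gamma$ is covered by the sets
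$$G_i:=\{\,g\mid gC\in U_i,\text{ and every member of }U_i\text{ misses }gT\,\}.$$
By Baire's theorem, the closure of some $G_i$ includes some $V_j$. Then $C\in\mathcal F_{ij}$, so $C\subset A_{ij}$.

Fix $g\in G_i\cap V_j$. For any $D\in\mathcal F_{ij}$, we have $g'D\cap gT=\emptyset$ for a dense set of $g'\in V_j$. Since $gT$ is open and the action on $X$ is continuous, this holds for all $g'\in V_j$. Thus for $h\in g^{-1}V_j$, the open set $h^{-1}T$ misses every $D\in\mathcal F_{ij}$, and therefore misses $A_{ij}$. The set $g^{-1}V_j$ is a neighborhood of the identity. □

**2.4. Theorem** (separation). *For every invariant separable set metric $\rho$, there is a countable family $\mathcal A\subset\mathcal C(\mathbb R^d)$ such that, whenever $C$ $\rho$-avoids an open set $T$, some $A\in\mathcal A$ satisfies*
$$C\subset A,\qquad\inf_T\varphi_A>0.$$
*In particular, $\inf_T\varphi_C>0$.*

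**Proof.** Apply 2.3 to the group of similarities, and take $A$ as in (2–3). If the infimum were zero, there would be $z_j\in T$ and $a_j\in A$ with $|z_j-a_j|/(1+|z_j|)\to0$.

When $|z_j|\le1$, let $h_j$ be translation by $z_j-a_j$. When $|z_j|>1$ and $j$ is large, let $h_j$ be dilation by $|z_j|/|a_j|$ composed with the rotation from the direction of $a_j$ to that of $z_j$ in their common plane (the identity if the directions agree). Then $h_j$ tends to the identity and $h_ja_j=z_j$, contrary to (2–3). The last assertion follows from $\varphi_C\ge\varphi_A$. □

## 3. IMAGES AND OPERATIONS

The tools are now in place for the main result.

**3.1. Theorem.** *Let $\rho$ be an invariant separable set metric.*

(a) *There is a countable family $\mathcal A$ such that $\Lambda_{\rho_{\mathcal A}}(S,C)\subset\Lambda_\rho(S,C)$ for every isc mapping $S$ and every $C\in\mathcal C(\mathbb R^d)$.*

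(b) *If $S$ is isc and semialgebraic, then for every $C\in\mathcal C(\mathbb R^d)$,*
$$\Lambda_{\rho^c}(S,C)\subset\Lambda_\rho(S,C).$$
*The same inclusion holds for every isc mapping $S$ when $C$ is asymptotable.*

**Proof.** Take $\mathcal A$ from 2.4, and let $y\notin\Lambda_\rho(S,C)$. By 1.5, $C$ $\rho$-avoids $T=S^{-1}(O)$ for some open neighborhood $O$ of $y$. Shrink $O$ so that $O\cap\mathbb R^n$ is a ball or a truncated circular cone, hence semialgebraic. Since $S$ is isc, $T$ is open, and 2.4 provides $A\in\mathcal A$ with $C\subset A$ and $\inf_T\varphi_A>0$.

By 2.2(c), $C$ $\rho_{\mathcal A}$-avoids $T$. This proves (a), in view of 1.5. In (b), either $T$ is semialgebraic, by the Tarski–Seidenberg theorem, or $C$ is asymptotable. Since $\inf_T\varphi_C>0$, lemma 2.1 shows that $C$ $\rho^c$-avoids $T$. Thus $y\notin\Lambda_{\rho^c}(S,C)$. □

**3.2. Corollary.** *Let $L:\mathbb R^d\to\mathbb R^n$ be linear and surjective, and let $C\in\mathcal C(\mathbb R^d)$ have $\ker L\cap C^\infty\ne\{0\}$. Then $L$ breaks down at $C$ for every invariant separable set metric.*

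**Proof.** Take $0\neq u\in\ker L\cap C^\infty$. For any $a$, the sets $C\cup\{a+\nu u\}$ converge paracosmically to $C$, and their images contain $La$. Hence $\Lambda_{\rho^c}(L,C)\supset\mathbb R^n$. Apply 3.1(b) and 1.5. □

Separability cannot be omitted. The Pompeiu–Hausdorff distance, truncated at 1, is invariant and makes $C\mapsto\operatorname{cl}L(C)$ continuous for every $L$. But in that metric an unbounded set is not the limit of its bounded portions.

A cone is *pointed* if no finite sum of nonzero vectors in it is zero. When $C^\infty$ is pointed, $C^\nu\xrightarrow{p}C$ implies $\operatorname{con}C^\nu\xrightarrow{p}\operatorname{cl}\operatorname{con}C$ [**12**, 4.30]. This condition cannot be relaxed either.

**3.3. Corollary.** *Let $\rho$ be an invariant separable set metric whose convergence is preserved by finite unions. If $C\in\mathcal C(\mathbb R^d)$ and $C^\infty$ is not pointed, then $\limsup_\nu\operatorname{con}C^\nu=\mathbb R^d$ for some $C^\nu\xrightarrow{\rho}C$.*

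**Proof.** There is a nonzero $u\in C^\infty$ such that $-u$ is a sum of vectors of $C^\infty$. Fix $c\in C$. Then $c-tu\in\operatorname{cl}\operatorname{con}C$ for all $t\ge0$. The mapping
$$S(x):=\{\tfrac12(x+c-tu)\mid t\ge0\}$$
is isc and semialgebraic, and $S(D)\subset\operatorname{cl}\operatorname{con}(C\cup D)$ for every $D$.

For any $y$, the sets $C\cup\{2y-c+\nu u\}$ converge paracosmically to $C$, and their images contain $y$. By 3.1(b) and 1.5, there are $D^\nu\xrightarrow{\rho}C$ with $\limsup_\nu S(D^\nu)=\mathbb R^d$. Take $C^\nu=C\cup D^\nu$. □

Paracosmic convergence is also the weakest strengthening of ordinary convergence, among those given by metrics, that reaches the bound in 3.1(b).

**3.4. Proposition.** *Let $\rho$ be a set metric whose convergence implies ordinary convergence. Suppose $\Lambda_\rho(S,C)\subset\Lambda_{\rho^c}(S,C)$ for all $C$ and all continuous semialgebraic functions $S:\mathbb R^d\to\mathbb R$. Then $\rho$-convergence implies paracosmic convergence.*

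**Proof.** Suppose $C^\nu\xrightarrow{\rho}C$, while points $x^\nu\in C^\nu$ cluster at $\operatorname{dir}u$ for a unit vector $u\notin C^\infty$. For small $\varepsilon>0$, the set
$$T=\{\,x\mid |x|\ge1/\varepsilon,\ \big|x/|x|-u\big|\le\varepsilon\,\}$$
has $\operatorname{csm}T\cap\operatorname{csm}C=\emptyset$. Let $S=\operatorname{dist}(\cdot,T)$. Then $0\in\Lambda_\rho(S,C)$. But $0\notin\Lambda_{\rho^c}(S,C)$, because any sequence along which $S$ tends to zero has a cluster point in $\operatorname{csm}T$. □

The mappings $x\mapsto\{x\}\times D$ and $x\mapsto x+D$ are isc, but need not be semialgebraic. Here 1.1(c) can be improved.

**3.5. Theorem.** *For $C,D\in\mathcal C(\mathbb R^d)$, consider the condition*
$$(u,-u)\in(C\times D)^\infty\ \Longrightarrow\ u=0.\tag{3–1}$$

(a) *Let $\mathcal A$ be a countable family containing $C$ and $D$, and let $C^\nu$ and $D^\nu$ converge to them in $\rho_{\mathcal A}$. Then $C^\nu\times D^\nu\xrightarrow{p}C\times D$, with no condition. Under (3–1), also $C^\nu+D^\nu\xrightarrow{p}C+D$.*

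(b) *If (3–1) fails, then for every invariant separable set metric $\rho$ there are $C^\nu\xrightarrow{\rho}C$ with $\limsup_\nu(C^\nu+D)=\mathbb R^d$.*

**Proof.** (a) The products converge in the ordinary sense. By 2.2(c), points $z^\nu\in C^\nu\times D^\nu$ satisfy $\operatorname{dist}(z^\nu,C\times D)=o(1+|z^\nu|)$. Every direction at which they cluster therefore lies in $\operatorname{csm}(C\times D)$. For sums, apply 1.1(b) to $(x,y)\mapsto x+y$.

(b) Take $c_j\in C$, $e_j\in D$ and $\lambda_j\downarrow0$ with $\lambda_j(c_j,e_j)\to(u,-u)\ne0$. Let $S(x)=x+D$, and let $O$ be an open neighborhood of any $y\in\mathbb R^d$. The open set $S^{-1}(O)$ contains the points $y-e_j$, and
$$\varphi_C(y-e_j)\le\frac{|y-e_j-c_j|}{1+|y-e_j|}\to0.$$
By 2.4, $C$ does not $\rho$-avoid $S^{-1}(O)$. So $S$ breaks down at $C$ by 1.5. □

The counterexample for products in [**11**] has the powers of 2 as its limit. Theorem 3.5 removes it, but the same defect must reappear for some other base. For $a>1$, let $P_a:=\{1,a,a^2,\dots\}$.

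**3.6. Theorem.** *For a set $I\subset(1,\infty)$, the following are equivalent.*

(a) *$I$ is countable.*

(b) *For some invariant separable metric $\rho$ on $\mathcal C(\mathbb R)$, one has $C^\nu\times P_a\xrightarrow{p}P_a\times P_a$ whenever $a\in I$ and $C^\nu\xrightarrow{\rho}P_a$.*

(c) *For some such metric, one has $C^\nu-\sqrt a\,P_a\to P_a-\sqrt a\,P_a$ whenever $a\in I$ and $C^\nu\xrightarrow{\rho}P_a$.*

**Proof.** The ratios $a^i/a^{j+1/2}$ stay away from 1, so the pair $P_a,\,-\sqrt aP_a$ satisfies (3–1). Thus (a) implies (b) and (c), by 3.5(a).

Conversely, let $a\in I$. Under (b), take $S(x)=\{x\}\times P_a$ and $y=\operatorname{dir}(\sqrt a,1)$. Under (c), take $S(x)=x-\sqrt aP_a$ and $y=0$. In either case $y\notin\Lambda_\rho(S,P_a)$. Moreover, for every neighborhood $O$ of $y$, the set $S^{-1}(O)$ contains $a^{j+1/2}$ for all large $j$. By 1.5 and 2.4, some member $A$ of a fixed countable family satisfies
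$$P_a\subset A,\qquad\liminf_j\varphi_A(a^{j+1/2})>0.\tag{3–2}$$

If $I$ were uncountable, one set $A$ would serve for uncountably many bases. Among them would be $a$ and $b$ with $\log b/\log a$ irrational. The positive multiples of an irrational number are dense modulo 1, so $b^i/a^{j+1/2}\to1$ along suitable integers $i,j\to\infty$. Since $b^i\in A$, this contradicts (3–2). □

The possibility of extending the theory to infinite dimensions is raised in [**11**]. In Hilbert space, an invariant separable metric fails even for the projection of a subspace orthogonal to the kernel.

**3.7. Proposition.** *Let a separable real Hilbert space $X$ be the orthogonal sum of infinite-dimensional closed subspaces $C$ and $K$ and a line $\mathbb Re$. Let $L$ be the orthogonal projection with kernel $K$. For every separable metric $\rho$ on $\mathcal C(X)$ whose convergence is preserved by orthogonal operators, there are $C^\nu\xrightarrow{\rho}C$ with $\operatorname{dist}(e,L(C^\nu))\to0$, although $L(C)=C\perp e$.*

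**Proof.** Otherwise $C$ avoids $T=L^{-1}(O)$ for some open ball $O$ about $e$. The orthogonal group is Polish in the strong operator topology, so 2.3 gives $hC\cap T=\emptyset$ for $h$ near the identity.

Take orthonormal sequences $c_j\in C$ and $k_j\in K$. Put $z_j=jk_j+e\in T$ and $w_j=c_j-z_j/|z_j|$. Then $|w_j|^2=2$ and $w_j\to0$ weakly. The reflections $h_jx=x-\langle x,w_j\rangle w_j$ therefore tend strongly to the identity. But $h_jc_j=z_j/|z_j|$, so $z_j\in h_jC\cap T$. □

## 4. METRICS TIED TO COORDINATES

Without invariance, any one linear mapping $L$ can be accommodated by adding $\rho^c(\operatorname{cl}L(C),\operatorname{cl}L(D))$ to $\rho^c(C,D)$. We now ask how many mappings a single separable metric can help.

Let $d=n+k$ with $n,k\ge1$. Fix a surjective $L\in\mathbb R^{n\times d}$ and a set $C\in\mathcal C(\mathbb R^d)$ with $\ker L\cap C^\infty\neq\{0\}$. For a surjective $M\in\mathbb R^{n\times d}$, a *position* is an invertible matrix $g$ with $Mg=L$. The pair $(M,gC)$ is then the pair $(L,C)$ written in other coordinates. The positions form an open dense subset of an affine space of dimension $kd$, which carries Lebesgue measure.

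Call $M$ *exceptional* unless it breaks down at $gC$ for almost every position $g$. Let $E(\rho,L,C)$ be the set of exceptional mappings.

Write $M=[P\ Q]$ with $P\in\mathbb R^{n\times n}$. When $P$ is invertible, put
$$\pi_{w,z}(M):=P^{-1}(z-Qw),\qquad w\in\mathbb R^k,\ z\in\mathbb R^n.$$
Thus $M(p,w)=z$ exactly when $p=\pi_{w,z}(M)$. Matrices carry the Frobenius norm, and $\|\cdot\|$ denotes total variation. Estimate (4–1) below is a form of Oberlin's estimate for unions of planes [**7**], which descends from Falconer [**4**]. We include a proof because uniformity in $z$ is needed.

**4.1. Lemma.** *Let $\sigma$ be a probability measure with compact support in $\{\det P\neq0\}$. Suppose either that $\sigma$ is absolutely continuous, or that for some $s>nd-k+1$ every ball of radius $r$ has measure at most $cr^s$. Let $\sigma_{w,z}$ be the image of $\sigma$ under $\pi_{w,z}$. Then for every $R>0$,*
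$$\int_{|w|\le R}\|\sigma_{w,z}-\sigma_{w,0}\|\,dw\to0\quad\text{as }z\to0.$$

**Proof.** The integrand is lower semicontinuous in $w$ and at most 2. For $w\ne0$,
$$\pi_{w,z}([P\ Q])=\pi_{w,0}\big([P\ \ Q-zw^\top/|w|^2]\big).$$
The absolutely continuous case thus follows from continuity of translation in $L^1$ and dominated convergence.

In the other case $s\le nd$, so $k\ge2$. Write $w=(x,t)\in\mathbb R^{k-1}\times\mathbb R$ and $Q=[Q_1\ q]$. By dominated convergence, it suffices to fix $t\ne0$ and treat the integral over $|x|\le R$. Constants below are independent of $z$ for $|z|\le1$.

Let $\mu_z$ be the image of $\sigma$ under
$$[P\ Q_1\ q]\mapsto(P,B,b):=\big(P,\,-P^{-1}Q_1,\,P^{-1}(z-tq)\big).$$
The supports of these measures lie in a fixed ball, on which the inverse transformations are uniformly Lipschitz. So $\mu_z$ also gives mass at most $cr^s$ to balls of radius $r$. Since $\sigma_{w,z}$ is the image of $\mu_z$ under $(P,B,b)\mapsto Bx+b$, the Fourier transforms satisfy
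$$\hat\sigma_{w,z}(\xi)=\hat\mu_z(0,\xi x^\top,\xi).$$

Choose a smooth probability density $\chi$, supported in the unit ball of $\mathbb R^{nd}$, with $|\hat\chi|\ge\frac12$ on the ball of radius $2(R+1)$. For $0<r\le1$, let $f$ be the convolution of $\mu_z$ with $r^{-nd}\chi(\cdot/r)$. Then $f$ is supported in a fixed ball, and $\|f\|_2^2\le\|f\|_\infty\le cr^{s-nd}$.

Let $f^\xi(P,B)$ be the Fourier transform of $f$ in $b$ alone. The restriction of $\widehat{f^\xi}$ to a subspace is the Fourier transform of the integral of $f^\xi$ over the orthogonal directions. By Plancherel's theorem and the Cauchy–Schwarz inequality, this restriction has $L^2$ norm at most $c\|f^\xi\|_2$. The mapping $x\mapsto(0,\xi x^\top)$ is $|\xi|$ times an isometry onto a subspace. Hence
$$\int_{\mathbb R^{k-1}}|\hat f(0,\xi x^\top,\xi)|^2\,dx\le c\,|\xi|^{1-k}\|f^\xi\|_2^2.$$
For $|x|\le R$ and $|\xi|\le2/r$, we have $|\hat\mu_z|\le2|\hat f|$ at the point $(0,\xi x^\top,\xi)$. Integrating in $\xi$ and using Plancherel's theorem again gives
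$$\int_{|x|\le R}\int_{1/r\le|\xi|\le2/r}|\hat\sigma_{w,z}(\xi)|^2\,d\xi\,dx\le c\,r^{\,s-nd+k-1}.\tag{4–1}$$

The exponent is positive. Summing over dyadic $r$ shows that high frequencies contribute little, uniformly in $z$. For bounded frequencies, use $|\hat\sigma_{w,z}(\xi)-\hat\sigma_{w,0}(\xi)|\le c|\xi||z|$. It follows that the two measures have $L^2$ densities for almost every $x$, and that
$$\int_{|x|\le R}\|\sigma_{w,z}-\sigma_{w,0}\|_2^2\,dx\to0.$$
Their supports lie in a fixed ball, so the Cauchy–Schwarz inequality gives the conclusion in total variation. □

**4.2. Theorem.** *Let $L\in\mathbb R^{n\times d}$ be surjective with $k$-dimensional kernel, and let $C\in\mathcal C(\mathbb R^d)$ have $\ker L\cap C^\infty\ne\{0\}$. For every separable set metric $\rho$, the set $E(\rho,L,C)$ has Lebesgue measure zero and Hausdorff dimension at most $nd-k+1$.*

**Proof.** Suppose $Lg^{-1}$ does not break down at $gC$. By 1.5, there are a rational open ball $O\subset\mathbb R^n$ and a member $U$ of a countable base for $\rho$ such that $gC\in U$ and every set in $U$ misses $gL^{-1}(O)$. Any two matrices $g,g'$ associated with the same pair $(O,U)$ satisfy
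$$L(g')^{-1}gx\notin O\quad\text{for all }x\in C.\tag{4–2}$$
This relation persists on taking closures among invertible matrices. So the matrices $g$ in question are covered by countably many compact sets $G$, on each of which (4–2) holds for some $O$ and a fixed set of $n$ columns of $Lg^{-1}$ is independent.

Fix such a $G$. We may suppose that these are the first $n$ columns. Identify $g\in G$ with $(M,Z)$, where $M=Lg^{-1}$ and $Z\in\mathbb R^{k\times d}$ consists of the last $k$ rows of $g$. Then
$$gv=\big(\pi_{Zv,\,Lv}(M),\,Zv\big)\quad\text{for all }v,\tag{4–3}$$
and $Z$ is an affine coordinate on the positions for $M$. For $\delta>0$, let $E_\delta$ be the set of $M$ whose section $\{Z\mid(M,Z)\in G\}$ has measure at least $\delta$. It is compact, because the measure of the sections of a compact set is upper semicontinuous. Countably many such sets cover $E(\rho,L,C)$, so it is enough to prove both bounds for $E_\delta$.

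If either bound fails, $E_\delta$ carries a measure $\sigma$ as in 4.1. One takes normalized Lebesgue measure, or uses Frostman's lemma [**6**, 8.8]: a compact set of dimension greater than $s$ carries a probability measure giving mass at most $cr^s$ to balls of radius $r$.

By the hypothesis on $C^\infty$, there are $x_j\in C$ with $|x_j|\to\infty$ such that the unit vectors $v_j=x_j/|x_j|$ satisfy $z_j:=Lv_j\to0$. Fix $y\in O$ and put $z_j':=y/|x_j|$.

Let $g=(M,Z)\in G$ and $w=Zv_j$. By (4–2), $M'gv_j\ne z_j'$ for every $M'\in E_\delta$. By (4–3), this says that $\pi_{w,z_j}(M)$ lies outside the compact set $\pi_{w,z_j'}(E_\delta)$, which carries $\sigma_{w,z_j'}$. Consequently, for every $Z$,
$$\sigma\{M\mid(M,Z)\in G\}\le\|\sigma_{Zv_j,\,z_j}-\sigma_{Zv_j,\,z_j'}\|.$$

Integrate over a ball $|Z|\le R$ that includes all the sections. By Fubini's theorem, the left side gives at least $\delta$. Since $|v_j|=1$, the mapping $Z\mapsto Zv_j$ is an orthogonal projection up to isometry. It carries Lebesgue measure on the ball to a measure on $|w|\le R$ whose density is bounded independently of $j$. Therefore
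$$\delta\le c\int_{|w|\le R}\|\sigma_{w,z_j}-\sigma_{w,z_j'}\|\,dw.$$
The right side tends to zero by 4.1 and the triangle inequality, a contradiction. □

The matching example uses a fractal pencil of hyperplanes, as in Oberlin's example for unions of planes [**7**, §4]. The additional task is to build a metric that detects the gaps in the pencil.

**4.3. Theorem.** *For every surjective $L\in\mathbb R^{n\times d}$ with kernel of dimension $k\ge1$, there are a closed set $C$ with $\ker L\cap C^\infty\ne\{0\}$ and a separable set metric $\rho$ such that $E(\rho,L,C)$ has Hausdorff dimension exactly $nd-k+1$. Convergence in $\rho$ implies paracosmic convergence and holds in all five standard cases.*

**Proof.** Put $R_j=2^{10^j}$ for $j\geq1$. Let $\Theta$ be the compact set of sums $\sum_{l\ge1}\varepsilon_l2^{-l}$, where $\varepsilon_l\in\{0,1\}$ and $\varepsilon_l=0$ whenever $|l-10^j|\le j$ for some $j$. The prescribed digits have density zero. Choosing the others by fair coin tosses therefore gives mass $O(r^s)$ to intervals of length $r$, for every $s<1$. Thus $\Theta$ has dimension 1. Also $R_j\Theta\subset2^{j+1}\mathbb Z+[0,2^{-j}]$, so for $\theta,\theta'\in\Theta$,
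$$R_j|\theta-\theta'|\le2^{-j}\quad\text{or}\quad R_j|\theta-\theta'|\ge2^j.\tag{4–4}$$

Take $0\ne u\in\ker L$ and $C=\{R_ju\mid j\ge1\}$. For $i\geq1$, define
$$F_i=\{\,p\in\mathbb R^d\mid |p|\le i,\ |p_2|\ge1/i,\ p_1/p_2\in\Theta\,\},\qquad A_i=\bigcup_jR_jF_i.$$
Let $\rho=\rho_\Psi$ with $\psi_i=\min\{1,\operatorname{dist}(\cdot,A_i)\}$.

Each $A_i$ misses arbitrarily wide annuli, so $\psi_i$ attains its maximum 1 on every half-line. Hence (2–1) holds for convex sets or cones with an unbounded limit. If their limit is bounded, paracosmic convergence makes the sequence ultimately bounded. All five standard cases are thus covered.

Let $\ell_\theta(x)=x_1-\theta x_2$. Consider the matrices $M$ whose rows $r_1,\dots,r_n$, viewed as linear forms, are such that $x_1,x_2,r_2,\dots,r_n$ are independent and
$$r_1=\alpha_1\ell_\theta+\alpha_2r_2+\dots+\alpha_nr_n,\qquad\theta\in\Theta,\ \alpha_1\ne0.$$
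The parameters $(\theta,\alpha,r_2,\dots,r_n)$ range over the product of $\Theta$ with a nonempty open subset of $\mathbb R^{nd-k}$. By independence, they are locally Lipschitz functions of $M$. These matrices are surjective and form a set of dimension $nd-k+1$. In view of 4.2, it remains to show that each of them is exceptional.

For such an $M$, we have $\ell_\theta(x)=\langle\eta,Mx\rangle$ for some $\eta\ne0$, while the form $x_2$ does not vanish identically on $\ker M$. The mapping $g\mapsto gu$ is affine from $\{g\mid Mg=L\}$ onto $\ker M$. So for almost every position, $p=gu$ has $p_2\ne0$ and $p_1=\theta p_2$. Then $gC\subset A_i$ for some $i$.

Suppose $C^\nu\xrightarrow{\rho}gC$, $x^\nu\in C^\nu$ and $Mx^\nu\to y\in\mathbb R^n$. If $x^\nu$ has an ordinary cluster point, that point lies in $gC$, and $y=0$. Otherwise, since $\psi_i(x^\nu)\to0$,
$$x^\nu=R_{j(\nu)}p^\nu+o(1),\qquad p^\nu\in F_i,\quad j(\nu)\to\infty.$$
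By (4–4), $|\ell_\theta(R_{j(\nu)}p^\nu)|$ is either at most $i2^{-j(\nu)}$ or at least $2^{j(\nu)}/i$. It converges to $|\langle\eta,y\rangle|$, which must therefore be zero. Thus $\Lambda_\rho(M,gC)\cap\mathbb R^n\subset\eta^\perp$, and $M$ does not break down at $gC$. □

When $n=1$, the subspace $\eta^\perp$ is $\{0\}=M(gC)$, so the example gives actual convergence of the images. When $n\ge2$, it shows that the bound is sharp for the absence of breakdown. We have not determined whether a smaller bound holds in that case for full convergence of the images.
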